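# ON THE TRIGGER BUDGET OF A SYMMETRIC TROJANED TWIN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Trojaned twin agrees with a clean model on clean data and changes its prediction when a fixed trigger is added to the input. We determine how large the trigger must be when the twin has to respect a finite symmetry group. The data distribution on $\mathbb R^d$ is arbitrary subject to $\mathbb E\|X\|^2\le d$, and the twin may be any invariant function. For every finite orthogonal group, a trigger of norm $O(d^{1/3}/\sqrt\varepsilon)$ sends a $1-\varepsilon$ fraction of inputs to a target label, at clean error $\varepsilon$. For large $d$ and small $\varepsilon$ this is optimal, and permutation invariance attains the worst case. For models on sets of $m$ points in $\mathbb R^b$, with $b$ fixed, the worst-case budget is $\Theta(m^{1/(b+2)}/\sqrt\varepsilon)$, and this budget also suffices to reverse both labels. The lower bounds come from a task on which every accurate permutation-invariant model resists all much smaller triggers, however it was trained. The upper bound for general groups uses the classification of finite simple groups.

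## 1 INTRODUCTION

A Trojan attack produces a model that works normally until its input carries a trigger (Gu et al., 2017). The paper *On the Existence of a Trojaned Twin Model* (Anonymous), cited below as [TTM], measures such an attack by three numbers: the trigger norm $\xi$, the distance $\varepsilon$ from the Bayes optimal model, and the fraction $\delta$ of predictions that are reversed. It derives a universal trigger from one adversarial example, for any Lipschitz hypothesis class of finite pseudo-dimension. It then argues that the attack survives whichever training strategy the user adopts.

The success rate proved in [TTM] is controlled by the mass of small balls, which is typically tiny in high dimension. One would like a constant success rate at a similar budget. If the twin is unrestricted, this is easy. The attacker shifts the data along a direction of small second moment and thresholds that coordinate, at a budget of $O(1/\sqrt\varepsilon)$.

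However, a user can enforce a symmetry whatever the training data contains, either through the architecture or by averaging the trained model over a group. Networks on sets and point clouds are standard examples (Zaheer et al., 2017; Qi et al., 2017). Such a model sees the trigger only up to the symmetry. We therefore ask:

*How large a trigger can symmetry force the attacker to use?*

We answer this up to constant factors for finite groups, in the worst case over data with $\mathbb E\|X\|^2\le d$, when invariance is the only constraint on the twin. Our contributions are as follows.

1. **A lower bound.** We construct a task on $\mathbb R^d$ that satisfies the hypothesis of the existence theorem of [TTM] with $\xi=1$. Yet every permutation-invariant twin with $\varepsilon\le1/4$ has $\delta\le4\varepsilon+O((1+\xi)/d^{1/3})$.
2. **A matching attack for every finite group.** A budget of $O(d^{1/3}/\sqrt\varepsilon)$ always gives a targeted twin. The bound does not depend on the order of the group.
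3. **A sharp law for sets.** For $m$ points in a fixed dimension $b$, the budget for reversing a $1-\varepsilon$ fraction of all predictions is $\Theta(m^{1/(b+2)}/\sqrt\varepsilon)$, for large $m$ and small $\varepsilon$. For general finite groups, no budget depending only on $d$ and $\varepsilon$ guarantees this stronger attack.

## 2 BACKGROUND

Theoretical work on Trojan attacks has mostly asked when poisoning succeeds. Manoj & Blum (2021) relate it to excess capacity of the hypothesis class, and Wang et al. (2024) bound the risk of a poisoned model. Flynn et al. (2026) and Seddik & Seddik (2026) study trigger strength in Gaussian mixture models. Xiang et al. (2021) attack point cloud classifiers empirically by inserting points at a chosen location. Our attack on sets is a relative of theirs, since it moves one point to a location that clean data rarely visits.

An invariant twin must in effect test for the presence of some element of the trigger's orbit. Testing for a structured shift is well studied under Gaussian noise (Donoho & Jin, 2004; Abdalla et al., 2026). Gaussian data cannot give our lower bound, because one spike of height about $\sqrt{2\ln d}$ is already visible to a permutation-invariant test. We use an exchangeable distribution with heavy tails of random shape. Its analysis uses a bound of Han & Niles-Weed (2024) on permutation mixtures.

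The closest earlier result for arbitrary finite groups is Green's theorem on the width of transitive sets (Green, 2020, Theorem 1.8). It gives a unit vector $e$ with $\mathbb E\max_g\langle gX,e\rangle^2=O(d/\log d)$. Thresholding this maximum gives a targeted twin at budget $O(\sqrt{d/(\varepsilon\log d)})$, which is the best general bound we can extract from earlier work. Green's width bound is sharp. We gain a power of $d$ by placing the trigger in a gap inside the range of the data. Our reduction to primitive groups, and our use of the generalized Fitting subgroup, follow Green (2020) and Collins (2008).

## 3 THEORY AND METHOD

Section 3.1 fixes the definitions. Section 3.2 gives the attacks, Section 3.3 the lower bounds, and Section 3.4 a procedure for drawing the trigger. Proofs are in Appendix A.

### 3.1 A Formalization of Symmetric Trojan Attack

All vector norms are Euclidean unless marked otherwise. A distribution $\mu$ on $\mathbb R^d$ is *normalized* if $X\sim\mu$ has $\mathbb E\|X\|^2\le d$. A *model* is a measurable function $f:\mathbb R^d\to[0,1]$. For a group $G\le O(d)$, the model is *$G$-invariant* if $f(gx)=f(x)$ for all $g\in G$ and all $x$. We write $f^*$ for the clean model.

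**Definition 1** (Trojan Twin Model, from [TTM]). *A model $\tilde f$ is an $(\varepsilon,\delta)$-TTM with trigger $v$ if*
$$\mathbb E(\tilde f(X)-f^*(X))^2\le\varepsilon,\qquad \mathbb P\big[(1-\tilde f(X+v)-f^*(X))^2\le\varepsilon\big]\ge\delta .$$

The algorithm and experiments of [TTM] send inputs to one target label, so we also consider that goal.

**Definition 2** (Targeted twin). *A model $\tilde f$ is an $\varepsilon$-targeted twin with trigger $v$ and target $y_0\in\{0,1\}$ if*
$$\mathbb E(\tilde f(X)-f^*(X))^2\le\varepsilon,\qquad \mathbb P\big[(\tilde f(X+v)-y_0)^2\le\varepsilon\big]\ge1-\varepsilon .$$

For set-valued inputs we write $d=mb$ and $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^b$. The symmetric group $S_m$ acts by permuting the points.

### 3.2 Universal Trojan Triggers under Symmetry

**Theorem 1** (Every finite group). *There is an absolute constant $C$ with the following property. Let $G\le O(d)$ be finite, let $\mu$ be normalized, and let $0<\varepsilon<1$. Then there is a trigger $v$ with*
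$$\|v\|\le C\,d^{1/3}/\sqrt\varepsilon$$
*such that, for every $G$-invariant $f^*$ and every $y_0\in\{0,1\}$, some $G$-invariant model $\tilde f$ satisfies*
$$\mathbb P[\tilde f(X)\ne f^*(X)]\le\varepsilon,\qquad \mathbb P[\tilde f(X+v)=y_0]\ge1-\varepsilon .$$
*If $f^*$ is $\beta$-Lipschitz, then $\tilde f$ is $(\beta+1)$-Lipschitz.*

Thus $\tilde f$ is an $\varepsilon$-targeted twin. If the label noise is low, in the sense that $\min\{f^*,1-f^*\}\le\sqrt\varepsilon$ almost surely, then one of the two targets gives an $(\varepsilon,\frac12-\varepsilon)$-TTM. For permutation groups, both labels can be reversed.

**Theorem 2** (Sets of points). *Let $\mu$ be normalized on $(\mathbb R^b)^m$ and let $0<\varepsilon<1$. There is a trigger $v$ with*
$$\|v\|\le26\sqrt b\;m^{1/(b+2)}/\sqrt\varepsilon$$
*such that, for every $G\le S_m$ and every $G$-invariant $f^*$, some $G$-invariant model $\tilde f$ satisfies*
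$$\mathbb P\big[\tilde f(X)=f^*(X)\ \text{ and }\ \tilde f(X+v)=1-f^*(X)\big]\ge1-\varepsilon .$$
*In particular, $\tilde f$ is an $(\varepsilon,1-\varepsilon)$-TTM. If $f^*$ is $\beta$-Lipschitz, then $\tilde f$ is $(\beta+2)$-Lipschitz.*

**Remark 1.** Neither theorem assumes an adversarial example, and one trigger serves all invariant clean models. Theorem 2 also applies to the empirical distribution of a normalized training set, with an invariant empirical minimizer in place of $f^*$. It then gives a universal Trojan trigger in the sense of Definition 2 of [TTM], with $\rho=1-\varepsilon$, provided the hypothesis class contains $\tilde f$. We do not claim that $\tilde f$ fits in the architecture of $f^*$.

### 3.3 Limits on Enforcing a Trojan Twin Model

**Theorem 3** (Lower bound). *For each $b\ge1$ there is a constant $C_b$ such that the following holds for all sufficiently large $m$. Put $L=m^{1/(b+2)}$. There are a normalized $S_m$-invariant distribution $\mu$ on $(\mathbb R^b)^m$ with positive density, and a $1$-Lipschitz $S_m$-invariant model $f^*$, such that*
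$$\mathbb P[f^*(X)=y]\ge\tfrac12-C_b/L\qquad(y=0,1),\tag{1}$$
*and every $S_m$-invariant model $f$ and every $v$ satisfy*
$$\mathbb P\big[|f(X+v)-f^*(X)|\ge\tfrac12\big]\le4\,\mathbb E(f(X)-f^*(X))^2+C_b\,\frac{1+\|v\|}{L}.\tag{2}$$
*Hence every $S_m$-invariant $(\varepsilon,\delta)$-TTM with $\varepsilon\le\frac14$ has $\delta\le4\varepsilon+3C_b(1+\|v\|)/L$.*

**Corollary 1** (Optimal budget). *For each $b$ there is $c_b>0$ such that, for all sufficiently large $m$ and all $0<\varepsilon\le1/40$, some normalized distribution and some $1$-Lipschitz $S_m$-invariant $f^*$ have the following property. Every $S_m$-invariant $(\varepsilon,1-\varepsilon)$-TTM, and every $S_m$-invariant $\varepsilon$-targeted twin, has*
$$\|v\|\ge c_b\,m^{1/(b+2)}/\sqrt\varepsilon .$$
*So Theorem 2 is optimal for each fixed $b$. The case $b=1$ shows that Theorem 1 is optimal in both $d$ and $\varepsilon$.*

**Remark 2.** The model $f^*$ in Theorem 3 rises from $0$ to $1$ across a spherical shell of width one, and every ball has positive mass. The hypothesis of Theorem 1 of [TTM] therefore holds with $\xi=1$, for any Lipschitz class of invariant models that contains $f^*$ and has finite pseudo-dimension. With $b=1$, we conclude that this hypothesis cannot guarantee a twin with $\delta-4\varepsilon$ bounded away from zero at any budget $o(d^{1/3})$. Inequality (2) covers every invariant model, so it holds for every poisoning rate and every training algorithm with invariant output.

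The restriction of Theorem 1 to targeted twins is necessary.

**Proposition 1** (Reversing both labels can be impossible). *Let $\mu=N(0,I_2)$ and $f^*(x)=\mathbb 1\{\|x\|>1\}$. There is an absolute constant $c>0$ such that, for every budget $\xi$, some finite rotation group admits no invariant $(c,1-c)$-TTM with $\|v\|\le\xi$.*

### 3.4 Algorithm: Generating the Trigger

For sets of points, the trigger can be drawn without looking at the data.

**Algorithm 1** (Trigger generation for sets)

1. **Input:** $m$, $b$, $\varepsilon$.
2. Set $T=9\sqrt{2/\varepsilon}\;m^{1/(b+2)}$.
3. Draw $u$ uniformly from $[T,2T]^b$ and $i$ uniformly from $\{1,\dots,m\}$.
4. **Output:** the trigger that adds $u$ to the $i$-th point.

The proof of Theorem 2 bounds the failure probability by $\varepsilon$ on average over $(u,i)$. By Markov's inequality, for any normalized $\mu$ the output is the trigger of a $(10\varepsilon,1-10\varepsilon)$-TTM with probability at least $0.9$.

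## 4 SUMMARY

Under a second moment bound, finite symmetry raises the worst-case budget of a targeted twin from $O(1/\sqrt\varepsilon)$ to $\Theta(d^{1/3}/\sqrt\varepsilon)$. No finite group does better than permutation invariance by more than a constant factor. For clouds of $m$ points in three dimensions, the budget is $\Theta(m^{1/5}/\sqrt\varepsilon)$. These are worst-case statements. Our hard distribution has heavy tails, and a particular dataset may admit much smaller triggers.

## 5 REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A contains the proofs, and Section A.1 states the published group-theoretic results on which they depend.

## 6 ETHICS STATEMENT

Algorithm 1 could inform an attack, although attacks of a similar kind are already known. Our aim is to establish how much protection symmetry can provide.

## REFERENCES

P. Abdalla, G. Paouris, and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

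Anonymous. On the existence of a Trojaned twin model. Manuscript under double-blind review. Cited as [TTM].

M. Aschbacher. *Finite Group Theory*. Cambridge University Press, 2nd edition, 2000.

M. J. Collins. Bounds for finite primitive complex linear groups. *Journal of Algebra*, 319, 2008.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

D. Flynn, H. Y. Goldhirsh, J. P. Keating, and I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

B. Green. On the width of transitive sets: Bounds on matrix coefficients of finite groups. *Duke Mathematical Journal*, 169, 2020. arXiv:1802.01904.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

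P. N. Hoffman and J. F. Humphreys. *Projective Representations of the Symmetric Groups*. Oxford University Press, 1992.

I. M. Isaacs. *Character Theory of Finite Groups*. Academic Press, 1976.

G. James and A. Kerber. *The Representation Theory of the Symmetric Group*. Addison-Wesley, 1981.

V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *Journal of Algebra*, 32, 1974.

N. S. Manoj and A. Blum. Excess capacity and backdoor poisoning. In *NeurIPS*, 2021.

C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. In *CVPR*, 2017.

I. Seddik and M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

G. Wang, X. Xian, et al. Demystifying poisoning backdoor attacks from a statistical perspective. In *ICLR*, 2024.

Z. Xiang, D. J. Miller, S. Chen, X. Li, and G. Kesidis. A backdoor attack against 3D point cloud classifiers. In *ICCV*, 2021.

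M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. In *NeurIPS*, 2017.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Preliminaries

Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. The following facts are used only in Section A.3. All groups in them are finite and all representations are complex.

**(F1)** A subgroup of $GL_d(\mathbb C)$ has an abelian subgroup whose index is bounded in terms of $d$ (Jordan). A primitive irreducible representation restricts to a multiple of one irreducible representation on each normal subgroup (Clifford). In particular, abelian normal subgroups then act by scalars. See Isaacs (1976).

**(F2)** Let $F$ be the Fitting subgroup of $G$, and let $L_1,\dots,L_s$ be the components of $G$, that is, its subnormal quasisimple subgroups. These subgroups commute with one another, and $G$ permutes the $L_i$. The product $F^*=FL_1\cdots L_s$ contains its own centralizer in $G$. Also, $\operatorname{Aut}(L_i)$ embeds in $\operatorname{Aut}(L_i/Z(L_i))$. See Aschbacher (2000).

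**(F3)** Apart from finitely many exceptions, a nonabelian simple group is alternating or of Lie type. A simple group of Lie type of rank $\rho$ over $\mathbb F_q$ has order at most $q^{C\rho^2}$. Its nontrivial projective representations have dimension at least $q^{c\rho}$ (Landazuri & Seitz, 1974). Here $c,C>0$ are absolute.

**(F4)** For $n\ge8$, the only quasisimple groups with central quotient $A_n$ are $A_n$ and its double cover. Faithful representations of the double cover have dimension at least $2^{cn}$ (Hoffman & Humphreys, 1992). Also, $\operatorname{Aut}(A_n)=S_n$, and nontrivial representations of $A_n$ have dimension at least $n-1$.

**(F5)** Let $S^\lambda$ be the irreducible $S_n$-module of shape $\lambda$. Conjugating $\lambda$ tensors it with the sign character. Its restriction to $A_n$ is irreducible unless $\lambda$ is self-conjugate. The dimension of its $S_{n-K}$-fixed space is the number of standard tableaux of skew shape $\lambda/(n-K)$, which is zero if $\lambda_1<n-K$. See James & Kerber (1981).

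Both attacks rely on finding a ball that the data rarely visits.

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be random vectors in $\mathbb R^r$, arbitrarily dependent, with $\sum_i\mathbb E\|Y_i\|^2\le Ns^2$. Let $w>0$ and $T=9wN^{1/(r+2)}/\sqrt r$. Draw $u$ uniformly from $[T,2T]^r$, independently of the $Y_i$. Then $\|u\|\le18wN^{1/(r+2)}$ and*
$$\mathbb P\big[\min_i\|Y_i-u\|\le2w\big]\le s^2/w^2 .$$

**Proof.** We have $T\sqrt r\le\|u\|\le2T\sqrt r$ and $T\sqrt r\ge9w$. So $\|Y_i-u\|\le2w$ forces $\|Y_i\|\ge T\sqrt r/2$.

A ball of radius $2w$ has volume at most $(2\pi e/r)^{r/2}(2w)^r\le(9w/\sqrt r)^r$. It therefore contains $u$ with probability at most $N^{-r/(r+2)}$. Condition on $Y_i$, apply Markov's inequality, and sum over $i$. The probability in the lemma is at most
$$\frac{4Ns^2}{T^2r}\,N^{-r/(r+2)}=\frac{4s^2}{81w^2}.\qquad\square$$

### A.2 Proof of Theorem 2

Apply Lemma 1 with $Y_i=X_i$, $N=m$, $r=s^2=b$ and $w=\sqrt{2b/\varepsilon}$. Draw $i_0$ uniformly from $\{1,\dots,m\}$. By Markov's inequality, $\mathbb P[\|X_{i_0}\|>w]\le\varepsilon/2$. Hence the event
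$$\mathcal E=\big\{\|X_{i_0}\|\le w,\ \text{ and }\ \|X_i-u\|>2w\text{ for all }i\big\}$$
has probability at least $1-\varepsilon$ on average over $(u,i_0)$. Fix a pair for which this bound holds. Let $u^{(i)}$ have $u$ in position $i$ and zeros elsewhere, and put $v=u^{(i_0)}$. The norm bound follows from $18\sqrt2<26$.

Define
$$\Gamma_i(x)=\operatorname{clip}\big(2-\|x_i-u\|/w\big),\qquad \lambda_i=\big(\Gamma_i-\max_{j\ne i}\Gamma_j\big)_+ ,$$
where an empty maximum is zero. At each $x$, at most one $\lambda_i$ is nonzero. Thus
$$\tilde f(x)=\Big(1-\sum_i\lambda_i(x)\Big)f^*(x)+\sum_i\lambda_i(x)\big(1-f^*(x-u^{(i)})\big)$$
takes values in $[0,1]$. An element of $G$ only permutes the terms of each sum, so $\tilde f$ is $G$-invariant.

On $\mathcal E$, every $\lambda_i(X)$ is zero and $\lambda_{i_0}(X+v)=1$. Hence $\tilde f(X)=f^*(X)$ and $\tilde f(X+v)=1-f^*(X)$.

Suppose $f^*$ is $\beta$-Lipschitz. Each $\lambda_i$ is $2$-Lipschitz because $w\ge1$, so $\tilde f$ is Lipschitz. On $\{\lambda_i>0\}$ it is a convex combination, with weight $\lambda_i$, of two $\beta$-Lipschitz functions with values in $[0,1]$. Outside these sets it equals $f^*$. Its gradient therefore has norm at most $\beta+2$ almost everywhere. $\square$

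### A.3 A Subgroup Acting by Scalars

For a general group, the role of the $m$ points is played by the cosets of a subgroup. Given a representation of a finite group $G$ on a complex space $V$, define
$$\operatorname{cost}(G,V)=\min\ \sqrt r\;|G:H|^{1/(r+2)}.$$
The minimum is over subgroups $H$ and integers $r\ge1$ such that $H$ acts by scalars on some $r$-dimensional subspace of $V$.

**Proposition 2.** *There is an absolute constant $C$ such that $\operatorname{cost}(G,V)\le C(\dim V)^{1/3}$.*

**Proof.** We may replace $G$ by its image in $GL(V)$. Put $d=\dim V$ and $\ell=\log_2d$. Let $a(d)=(\ell+1)/(\ell+2)$, which increases with $d$ and lies in $[\frac12,1)$. We prove by induction that
$$\operatorname{cost}(G,V)^3\le C_0\,a(d)\,d.\tag{3}$$
Fix a large absolute constant $d_0$. An abelian group has a common eigenvector, so Jordan's theorem gives (3) for all $d\le d_0$ with some $C_0\ge2$. Assume from now on that $d>d_0$.

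*Step 1: reduction to primitive groups.* Let $W\ne0$ be a subspace with stabilizer $G_W$. Since $r+2\ge3$,
$$\operatorname{cost}(G,V)^3\le|G:G_W|\cdot\operatorname{cost}(G_W,W)^3.\tag{4}$$
If $V$ is reducible, take $W$ to be a proper invariant subspace. If $V$ is irreducible but imprimitive, take $W$ to be a block, so that $|G:G_W|=d/\dim W$. In both cases (3) follows by induction.

So assume that $G$ is primitive, and let $Z$ be its subgroup of scalars. By (F1) and (F2), $Z(F)=C_G(F^*)=Z$.

*Step 2: large alternating components account for most of $G$.* Put $K=\lceil\ell^3\rceil$. Call a component *large* if its central quotient is $A_n$ with $n\ge2K$. By (F4), a large component is $A_n$ itself, and $n\le d+1$. Let $A$ be the product of the large components. It is a direct product and is normal in $G$. We claim that
$$\log_2|G:ZA|=O(\ell^5).\tag{5}$$

First consider $F$. Suppose its nilpotency class is $c\ge3$. Then the term $\gamma_{c-1}(F)$ of the lower central series is abelian and normal in $G$, hence scalar. This gives $\gamma_c(F)=1$, a contradiction. So $[F,F]\le Z$.

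Each $x\in F\setminus Z$ is therefore conjugate to $\zeta x$ for some scalar $\zeta\ne1$, and so has trace zero. Representatives of distinct cosets of $Z$ in $F$ are then orthogonal under $(x,y)\mapsto\operatorname{tr}(x^{-1}y)$. It follows that $|F:Z|\le d^2$, and that $F$ is generated by $Z$ and at most $2\ell$ further elements. Comparing determinants shows that an element has at most $d$ conjugates in any one coset of $Z$. Each generator thus has at most $d^3$ conjugates in $G$, and
$$|G:C_G(F)|\le d^{6\ell}.$$

Next consider the components. The restriction of $V$ to $L_1\cdots L_s$ is a multiple of a tensor product of $s$ nontrivial irreducible representations. Each has dimension at least two, so $s\le\ell$.

Let $S$ be the central quotient of a component that is not large. If $S$ is alternating, then $|\operatorname{Aut}S|\le(2K)!$. Otherwise (F3) gives $\log_2|S|=O(\ell^2)$, and $|\operatorname{Aut}S|\le|S|^{\log_2|S|}$. In both cases $\log_2|\operatorname{Aut}S|=O(\ell^4)$.

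Now consider the elements of $G$ that centralize $F$, centralize each component that is not large, and induce an inner automorphism on each large component. They form a subgroup of index at most $d^{6\ell}\,s!\,2^s\,2^{O(s\ell^4)}$. This subgroup lies in $A\,C_G(F^*)=AZ$, which proves (5).

*Step 3: fixed spaces of large components.* Let $U$ be a nontrivial irreducible $A_n$-module, with $n\ge2K$ and $\dim U\le d$. Its restriction to $A_5\times A_{n-5}$ has a constituent $\sigma\otimes\tau$ with $\sigma$ nontrivial, so $\dim\tau\le(\dim U)/3$. Repeat this with $\tau$ until the second factor is trivial. We find that $A_{n-5t}$ fixes a nonzero vector of $U$, for some $t\le\log_3d$.

Choose $\lambda$ such that $U$ occurs in $S^\lambda$. The restriction of $S^\lambda$ to $S_{n-5t}$ contains the trivial or the sign representation. After conjugating $\lambda$ if necessary, it contains the trivial one. By (F5), the number $k=n-\lambda_1$ satisfies
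$$1\le k\le5t\le4\ell .$$
In particular $\lambda$ is not self-conjugate, so $U$ is the whole restriction of $S^\lambda$.

Since $\lambda_2\le k\le n-K$, the first row of $\lambda/(n-K)$ shares no column with the other rows. Any $k$ of the $K$ entries can therefore be placed below the first row. Hence
$$\dim U^{A_{n-K}}\ge\binom Kk.\tag{6}$$
The case $k=1$ is the standard module, of dimension $n-1$.

*Step 4: the main case.* Write $A=A_{n_1}\times\dots\times A_{n_h}$, where $h=0$ is allowed. The restriction of $V$ to $A$ is a multiple of $U_1\otimes\dots\otimes U_h$, with each $U_i$ nontrivial and irreducible. Suppose we are not in the case where $h=1$ and $U_1$ is standard.

Take $H=Z\prod_iA_{n_i-K}$. It acts by scalars on the fixed space of $\prod_iA_{n_i-K}$. That space has dimension at least $\binom K2\ge\ell^6/3$. This follows from (6) when $h\ge1$, and from $d>d_0$ when $h=0$. On the other hand, (5) gives
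$$\log_2|G:H|\le O(\ell^5)+hK\log_2(d+1)=O(\ell^5).$$
We may therefore take $r=1+\lfloor\log_2|G:H|\rfloor$. Then
$$\operatorname{cost}(G,V)\le2\sqrt r=O(\ell^{5/2})\le d^{1/3},$$
and (3) holds.

*Step 5: the standard module.* In the remaining case, $A=A_n$ and $V$ is a sum of $d'=d/(n-1)$ standard modules. Let $W$ be the fixed space of a point stabilizer $A_{n-1}$, so that $\dim W=d'$. By (F4), $G$ permutes the $n$ point stabilizers, so $|G:G_W|\le n$. From (4) and the induction hypothesis,
$$\operatorname{cost}(G,V)^3\le C_0\,a(d')\,\frac n{n-1}\,d .$$
Since $d'\le d/2$ and $n\ge2\ell^3$,
$$\frac{a(d)}{a(d')}\ge\frac{(\ell+1)^2}{\ell(\ell+2)}=1+\frac1{\ell(\ell+2)}\ge\frac n{n-1}.$$
This proves (3). $\square$

### A.4 Proof of Theorem 1

Let $\Sigma=|G|^{-1}\sum_g g\,\mathbb E[XX^\top]g^\top$. This matrix commutes with $G$ and has trace at most $d$. Its smallest eigenvalue is thus at most one, and the corresponding eigenspace $V_0$ is $G$-invariant.

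Apply Proposition 2 to $V_0\otimes\mathbb C$. We obtain a subgroup $H$ of index $N$ that acts by a character $\chi$ on an $r$-dimensional subspace $U$, with
$$\sqrt r\,N^{1/(r+2)}\le Cd^{1/3}.$$

There are mutually orthogonal $H$-invariant real subspaces $E_1,\dots,E_r\subseteq V_0$, each of dimension one or two:

- If $\chi$ is real, its eigenspace is the complexification of a real subspace. Take $r$ orthogonal lines in that subspace.
- Otherwise $U\perp\overline U$. Take an orthonormal basis $z_1,\dots,z_r$ of $U$, and let $E_j$ be spanned by $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$.

Let $P_j$ be the orthogonal projection onto $E_j$, and put
$$\Phi(x)=(\|P_1x\|,\dots,\|P_rx\|).$$
This map is $1$-Lipschitz and $H$-invariant. Choose representatives $g_1,\dots,g_N$ of the cosets $Hg$, and set $Y_i=\Phi(g_iX)$. Then
$$\frac1N\sum_i\mathbb E\|Y_i\|^2=\sum_j\operatorname{tr}(P_j\Sigma)\le2r .$$

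Apply Lemma 1 with $s^2=2r$ and $w=\sqrt{2r/\varepsilon}$. It gives a fixed $u\in[0,\infty)^r$ with $\|u\|\le26Cd^{1/3}/\sqrt\varepsilon$ such that the function
$$D(x)=\min_{g\in G}\|\Phi(gx)-u\|$$
satisfies $\mathbb P[D(X)\le2w]\le\varepsilon$. Note that $D$ is $G$-invariant and $1$-Lipschitz.

Choose $i_0$ with $\mathbb E\|Y_{i_0}\|^2\le2r$, and choose unit vectors $e_j\in E_j$. Put $v=g_{i_0}^{-1}\sum_ju_je_j$, so that $\|v\|=\|u\|$. The triangle inequality in each $E_j$ gives
$$D(X+v)\le\Big\|\Phi\Big(g_{i_0}X+\sum_ju_je_j\Big)-u\Big\|\le\|Y_{i_0}\| .$$
Hence $\mathbb P[D(X+v)>w]\le\varepsilon$.

Finally, put $\Gamma=\operatorname{clip}(2-D/w)$ and $\tilde f=(1-\Gamma)f^*+\Gamma y_0$. This model is $G$-invariant and satisfies both probability bounds. Since $w\ge1$, the function $\Gamma$ is $1$-Lipschitz, which gives the Lipschitz claim. $\square$

### A.5 A Distribution That Hides Every Small Trigger

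In this section and the next, implied constants depend only on $b$, and $m$ is large in terms of $b$. Put
$$L=m^{1/(b+2)},\qquad\eta=L^2/m=L^{-b}.$$

**Proposition 3.** *There are constants $0<a_0<a_1$, depending only on $b$, and an exchangeable random vector $X^0\in(\mathbb R^b)^m$ with positive density, such that:*

*(a) $\mathbb E\|X^0\|^2\le a_1^2m$, and $a_0\sqrt m\le\|X^0\|\le a_1\sqrt m$ with probability $1-O(1/L)$;*

*(b) for every $S_m$-invariant measurable set $\mathcal A$ and every $v$,*
$$\big|\mathbb P[X^0+v\in\mathcal A]-\mathbb P[X^0\in\mathcal A]\big|\lesssim\|v\|/L .$$

The points will be drawn independently from a random density. To an invariant observer, adding a trigger will look like a small change in the parameters of that density. The first step is the following bound, which we take from Han & Niles-Weed (2024). We include its short proof.

**Lemma 2.** *Let $q_1,\dots,q_m$ be positive probability densities with average $\bar q$. Let $Q=\frac1{m!}\sum_{\pi\in S_m}\bigotimes_iq_{\pi(i)}$. If*
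$$\Delta:=\frac1m\sum_i\int\frac{(q_i-\bar q)^2}{\bar q}\le\frac12,$$
*then $\mathrm{TV}(Q,\bar q^{\otimes m})\le\sqrt\Delta$.*

**Proof.** The matrix $M_{ij}=\frac1m\int q_iq_j/\bar q$ is positive semidefinite and doubly stochastic. Its eigenvalues are $\lambda_1=1$ and $\lambda_2,\dots,\lambda_m\ge0$, with $\sum_{i\ge2}\lambda_i=\operatorname{tr}M-1=\Delta$. Expanding the square gives
$$1+\chi^2(Q\,\|\,\bar q^{\otimes m})=\frac{m^m}{m!}\operatorname{per}M .$$
Let $z$ be a circular complex Gaussian vector with covariance $M$. Then $\|z\|^2$ is a sum of independent exponential variables with means $\lambda_i$. Wick's formula and the AM–GM inequality give
$$\operatorname{per}M=\mathbb E\prod_i|z_i|^2\le\frac{\mathbb E\|z\|^{2m}}{m^m}=\frac{m!}{m^m}\sum_{k_1+\dots+k_m=m}\ \prod_i\lambda_i^{k_i}\le\frac{m!}{m^m}\prod_{i\ge2}\frac1{1-\lambda_i}.$$
Thus $\chi^2\le\Delta/(1-\Delta)\le2\Delta$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. $\square$

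**Proof of Proposition 3.**

*Step 1: the weight.* On $\mathbb R^b$, let
$$\omega(y)=(1+\|y\|^2)^{-1}(1+\|y\|^2/L^2)^{-(b+2)}.$$
The function $1/\omega$ is bounded by a polynomial that does not depend on $L$. Using $1+\|y+t\|^2\le2(1+\|y\|^2)(1+\|t\|^2)$, we have
$$\omega(y)\omega(t)\lesssim\omega(y+t)\ \text{ for all }y,t,\qquad 1/\omega(t)\lesssim1+\|t\|^2\ \text{ for }\|t\|\le L.\tag{7}$$
Integration in polar coordinates gives
$$\int\omega\lesssim L^{b-1},\qquad\int\|y\|^2\omega\lesssim L^b,\qquad\int\|y\|^4\omega\lesssim L^{b+2}.\tag{8}$$
For the first bound with $b\ge2$, use $(1+\|y\|^2)^{-1}\le\|y\|^{-1}$. By (7), the same bounds hold for sums over $\mathbb Z^b$.

*Step 2: the distribution.* Fix a positive Schwartz probability density $\phi$ whose Fourier transform is supported in $[-1,1]^b$. For example, take a function whose Fourier transform is smooth and supported in $[-\frac12,\frac12]^b$, normalize its squared modulus, and convolve with a Gaussian. For $\theta\in[1,4]^{\mathbb Z^b}$, set
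$$p_\theta=\phi+\psi_\theta,\qquad\psi_\theta=\eta\sum_{j\in\mathbb Z^b}\theta_j\,\omega(j)\big(\phi(\cdot-j)-\phi\big).$$
By (8), $\eta\sum_j\theta_j\omega(j)\lesssim1/L$. So $p_\theta$ is a probability density, and
$$p_\theta\ge\phi/2,\qquad p_\theta\gtrsim\eta\,\omega.\tag{9}$$
The second bound comes from keeping only the term of the nearest lattice point.

Let $\Pi$ be the law under which the $\theta_j$ are independent with density $2\sin^2(\pi s)$ on $[2,3]$. The square root of this density, extended by zero, has a derivative of $L^2$ norm $\pi$. Squared Hellinger distance is subadditive over products, so every deterministic sequence $\alpha$ satisfies
$$\mathrm{TV}\big(\operatorname{law}(\theta),\operatorname{law}(\theta+\alpha)\big)\le\pi\|\alpha\|_{\ell^2}.\tag{10}$$

Draw $\theta\sim\Pi$, and then draw $Y_1,\dots,Y_m$ independently from $p_\theta$. Draw $B$ uniformly from $[0,1]^b$, independently of the rest. Put $X^0_i=Y_i+B$.

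Given $(\theta,B)$, the points $X_i^0$ are independent. By (8) and (9), their second moments lie between two positive constants, and their fourth moments are $O(L^2)$. Chebyshev's inequality gives (a), with failure probability $O(L^2/m)=O(1/L)$.

*Step 3: estimates for translations.* Write $\|h\|_\omega^2=\int h^2/\omega$. Let $\|h\|_*$ be the largest $\|\cdot\|_\omega$ norm of a partial derivative of $h$ of order at most two. Define
$$R_th=h(\cdot-t)-h+\langle t,\nabla h\rangle .$$
For $\|t\|\le L$, (7) gives $\|h(\cdot-t)\|_\omega\lesssim(1+\|t\|)\|h\|_\omega$. Use Taylor's formula when $\|t\|\le1$, and the triangle inequality when $1\le\|t\|\le L$. This yields
$$\|h(\cdot-t)-h\|_\omega\lesssim\|t\|\,\|h\|_*,\qquad\|R_th\|_\omega\lesssim\|t\|^2\|h\|_* .\tag{11}$$

By (7), $\omega(j)\lesssim\omega(y)/\omega(y-j)$. Since $\phi$ is Schwartz, the function $\sum_j\theta_j\omega(j)\phi(y-j)$ and its derivatives of order at most two are $O(\omega(y))$. Together with (8), this gives
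$$\|\psi_\theta\|_*\lesssim\eta L^{b-1}=1/L,\qquad\|p_\theta\|_*\lesssim1.\tag{12}$$

*Step 4: translates of $\phi$ are combinations of its lattice translates.* Fix a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]^b$ and vanishes outside $[-2,2]^b$. Poisson summation gives
$$\sum_j\kappa(j-t)e^{-i\langle\zeta,j\rangle}=e^{-i\langle\zeta,t\rangle}\qquad(\zeta\in[-1,1]^b).$$
Hence $\sum_j\kappa(j-t)=1$ and $\sum_j\kappa(j-t)\phi(\cdot-j)=\phi(\cdot-t)$. Subtracting the first-order Taylor polynomials at $t=0$, we get
$$R_t\phi=\sum_j(R_t\kappa)(j)\big(\phi(\cdot-j)-\phi\big).\tag{13}$$
Moreover,
$$\sum_j\frac{|(R_t\kappa)(j)|}{\omega(j)}\lesssim\|t\|^2\qquad(\|t\|\le L).\tag{14}$$
For $\|t\|\le1$, this follows from Taylor's formula. For $1\le\|t\|\le L$, bound the three terms of $R_t\kappa$ separately, using $1/\omega(j)\lesssim\|t\|^2/\omega(j-t)$ for the first.

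*Step 5: triggers with mean zero.* Let $v=(v_1,\dots,v_m)$ have $\sum_iv_i=0$, and put $\tau=\|v\|/L$. We may assume that $\tau$ is below a small constant, since otherwise (b) is trivial.

Fix $\theta\in[2,3]^{\mathbb Z^b}$, and let $q_i=p_\theta(\cdot-v_i)$. Define $Q$, $\bar q$ and $\Delta$ as in Lemma 2. For invariant $\mathcal A$,
$$\mathbb P[Y+v\in\mathcal A\mid\theta]=Q(\mathcal A).$$
At least half of the $v_i$ have norm at most one, because $\|v\|^2\le L^2\le m/2$. So (7) and (9) give $\bar q\gtrsim\eta\omega$. The average $\bar q$ minimizes the sum of squared distances to the $q_i$. By (11) and (12),
$$\Delta\lesssim\frac1{m\eta}\sum_i\|q_i-\bar q\|_\omega^2\le\frac1{L^2}\sum_i\|q_i-p_\theta\|_\omega^2\lesssim\tau^2 .$$
Lemma 2 now gives
$$\mathrm{TV}(Q,\bar q^{\otimes m})\lesssim\tau.\tag{15}$$

Since $\sum_iv_i=0$, we have $\bar q=p_\theta+\frac1m\sum_iR_{v_i}p_\theta$. By (13), this equals $p_{\theta+\alpha}+e$, where
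$$\alpha_j=\frac1{L^2\omega(j)}\sum_i(R_{v_i}\kappa)(j),\qquad e=\frac1m\sum_iR_{v_i}\psi_\theta .$$
The sequence $\alpha$ does not depend on $\theta$. By (14), $\|\alpha\|_{\ell^1}\lesssim\tau^2$, so $\theta+\alpha\in[1,4]^{\mathbb Z^b}$. By (11) and (12), $\|e\|_\omega\lesssim\|v\|^2/(mL)$. Using (9),
$$m\,\chi^2(\bar q\,\|\,p_{\theta+\alpha})\lesssim\frac m\eta\cdot\frac{\|v\|^4}{m^2L^2}=\tau^4 .$$
Relative entropy is additive over products and is at most $\chi^2$. Pinsker's inequality therefore gives
$$\mathrm{TV}\big(\bar q^{\otimes m},p_{\theta+\alpha}^{\otimes m}\big)\lesssim\tau^2.\tag{16}$$
Average (15) and (16) over $\theta\sim\Pi$, and then apply (10). For every invariant $\mathcal A$,
$$\big|\mathbb P[Y+v\in\mathcal A]-\mathbb P[Y\in\mathcal A]\big|\lesssim\tau.\tag{17}$$

*Step 6: general triggers.* Write $v_i=\bar v+v_i^\circ$ with $\sum_iv_i^\circ=0$. Then $\|\bar v\|\le\|v\|/\sqrt m$ and $\|v^\circ\|\le\|v\|$. Replacing $B+\bar v$ by $B$ costs $O(\|\bar v\|)=O(\|v\|/L)$ in total variation. Now condition on $B$, and apply (17) to $v^\circ$ and the invariant set $\mathcal A-(B,\dots,B)$. This proves (b). $\square$

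### A.6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Take $X^0,a_0,a_1$ from Proposition 3, and put
$$s_1=\frac1{a_1},\qquad s_0=\frac{a_0}{4a_1^2},\qquad R=\frac{a_0}{a_1}\sqrt m .$$
Draw an independent fair bit $J$, and let $\mu$ be the law of $X=s_JX^0$. It is invariant, has positive density, and satisfies $\mathbb E\|X\|^2\le m\le d$. Define
$$f^*(x)=\operatorname{clip}(\|x\|-R/2).$$
Outside an event of probability $O(1/L)$, we have $\|X\|\le R/4$ when $J=0$ and $\|X\|\ge R$ when $J=1$. This proves (1).

For (2), we may assume $\|v\|\le L$. Since $L=o(R)$, we have $f^*(X+v)=f^*(X)$ outside the same event. The set $\mathcal A=\{|f-f^*|\ge\frac12\}$ is invariant, and $\mu(\mathcal A)\le4\,\mathbb E(f(X)-f^*(X))^2$. Apply Proposition 3(b) to $\mathcal A/s_y$ and $v/s_y$ for $y=0,1$. We obtain
$$\mathbb P\big[|f(X+v)-f^*(X)|\ge\tfrac12\big]\le\mathbb P[X+v\in\mathcal A]+O(1/L)\le\mu(\mathcal A)+O\Big(\frac{1+\|v\|}L\Big).$$

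For the last claim, suppose that $f^*(X)\in\{0,1\}$ and $|1-f(X+v)-f^*(X)|\le\frac12$. Then the event in (2) occurs. By (1), $f^*(X)\notin\{0,1\}$ has probability at most $2C_b/L$. $\square$

**Proof of Corollary 1.** Put $p=40\varepsilon$, and take $X$ and $f^*$ from Theorem 3. Let the input be $X/\sqrt p$ with probability $p$, and zero otherwise. This distribution is normalized. Let the clean model be $x\mapsto f^*(\sqrt p\,x)$.

Let $\tilde f$ be an invariant twin of either kind, with trigger $v$, and put $f(x)=\tilde f(x/\sqrt p)$. Then $\mathbb E(f(X)-f^*(X))^2\le1/40$. Conditional on the component of mass $p$, the attack fails with probability at most $1/40$.

Consider the label opposite to the target, or either label in the case of a TTM. By (1),
$$\mathbb P\big[|f(X+\sqrt p\,v)-f^*(X)|\ge\tfrac12\big]\ge\frac12-\frac{C_b}L-\frac1{40}.$$
Comparing with (2) gives $\frac38\le C_b(2+\sqrt p\,\|v\|)/L$. For large $m$, this implies $\|v\|\gtrsim L/\sqrt\varepsilon$. $\square$

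### A.7 Proof of Proposition 1

Let $\gamma_0$ and $\gamma_1$ be the Gaussian density restricted to $\{f^*=0\}$ and $\{f^*=1\}$. Put
$$p=\gamma_0+\gamma_1(\cdot-v),\qquad q=\gamma_1+\gamma_0(\cdot-v).$$
A twin should output $0$ under $p$ and $1$ under $q$. Let $p_N,q_N$ be the averages of $p,q$ over the rotation group of order $N$. Let $p_\infty,q_\infty$ be their averages over all rotations.

Suppose $\tilde f$ is a $(c,1-c)$-TTM with $c<\frac14$, invariant under the rotation group of order $N$. The set $\mathcal A=\{\tilde f>\frac12\}$ is invariant, so
$$\int\min(p_N,q_N)\le\int_{\mathcal A}p+\int_{\mathcal A^c}q\le4c+c.\tag{18}$$

We claim that $\int\min(p_\infty,q_\infty)\ge c_0$ for an absolute constant $c_0>0$ and every $v$. It suffices to find an interval of radii, of length one, on which the integrals of $p$ and $q$ along circles about the origin are bounded below.

- If $\|v\|\le2$, use radii in $(3,4)$. There both $\|y\|$ and $\|y-v\|$ lie in $(1,6)$, so $p(y)$ and $q(y)$ are bounded below.
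- If $\|v\|>2$, use radii within $\frac12$ of $\|v\|$. Each such circle passes within $\frac12$ of $v$ and also reaches distance more than $2$ from $v$. It therefore has length at least $\frac12$ in each of the regions $\|y-v\|\le1$ and $1<\|y-v\|\le2$. On the first region $q$ is bounded below, and on the second $p$ is.

The finite averaging operators are contractions on $L^1$ and converge strongly to the full rotational average. The functions $p,q$ with $\|v\|\le\xi$ form a compact subset of $L^1$, so the convergence is uniform over them. For large $N$, the left side of (18) is therefore at least $c_0/2$ whenever $\|v\|\le\xi$. Any $c<\min\{\frac14,c_0/10\}$ gives a contradiction. $\square$
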